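\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\method}{\textsc{Anchor}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\eps}{\varepsilon}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\setlist{itemsep=2pt,topsep=3pt}

\title{Pass-Optimal Exact Top-$K$ Decoding\\ for Any-Order Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative recommenders identify an item by $L$ discrete codes and retrieve the $K$ most probable items of a sequence
model. The recent SIDECAR decoder certifies that its list is the exact top-$K$. However, it relies on an outside draft
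for its speed, and a poor draft can cost $L$ sequential passes. We ask how many passes are needed when the model has to
supply its own draft.

The answer depends on which conditional distributions the model exposes. Suppose that the $K$-th best item has
probability at least $1/k$. Given any-order conditionals, which masked diffusion models are trained to provide, our
deterministic decoder \method{} returns the certified top-$K$ of every distribution in
$O(\min\{\log L/\log\log L,\ \sqrt{\log k}\})$ passes of $k^{1+\eps}\operatorname{poly}(L)$ queries. We prove that
$\log L/\log\log L$ is optimal in the worst case over $k$ and the codebook size. The lower bound holds for every
polynomial budget, and even for randomized decoders that only have to name one item of positive probability. The
corresponding optimum is $\Theta(\sqrt L)$ for multi-token heads and $\Theta(L)$ for next-token prediction.
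\end{abstract}

\begin{figure}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lccc@{}}
\toprule
Sequential passes & Next-token & Multi-token heads & Any-order (\method{})\\
\midrule
Worst case at depth $L$ & $\Theta(L)$ & $\Theta(\sqrt L)$ & $\Theta(\log L/\log\log L)$\\
Worst case at flatness $k$ & unbounded & $\Theta(\log k)$ & $O(\sqrt{\log k})$\\
Binary codes, $k=L$ & $\Omega(L/\log L)$ & $\Theta(\log L)$ & $O(\sqrt{\log L})$, not $O(1)$\\
\bottomrule
\end{tabular}
\caption{Passes for a certified top-$K$ list, with no outside draft and polynomially many queries per pass, when the
$K$-th best item has probability at least $1/k$. The first column follows from a known argument.}
\label{fig:highlight}
\end{figure}

\section{Introduction}

Semantic IDs (SIDs) turn retrieval into generation: each item is a string of $L$ codes, and a sequence model assigns a
probability to each string \citep{rajput2023}. Serving such a model means finding its most probable strings. Beam
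search does so approximately, and it waits for one model pass per code, which discourages long identifiers.

\citet{chaudhari2026} recently asked whether a decoder can deliver the exact output of the model without this
sequential cost. The decoder proposed there, SIDECAR, scores a draft of candidates in one pass and certifies the result
when no unexplored prefix outweighs the $K$-th best score. Its drafts come from outside the request, for example from a
stored ranking. When they miss, its worst case is again $L$ passes. This leaves a basic question: how many passes does
an exact top-$K$ list require when nothing is known about the answer in advance?

For a model that predicts only the next code, the answer is linear in $L$, since a random string cannot be guessed far
ahead \citep{anari2024}. However, many models expose more. Multi-token heads predict every later code from a prefix
\citep{stern2018,cai2024,gloeckle2024}. Any-order models, including masked diffusion models, predict every missing code
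from an arbitrary set of known codes \citep{shih2022,sahoo2024}. We use these predictions to build drafts, and we
determine how many passes each interface needs for an exact result (Figure~\ref{fig:highlight}).

Our main result concerns any-order models. Two simple strategies are available for them. One lists the likely values of
each half of the identifier and tests all pairs, which takes $O(\log L)$ passes. The other guesses the most likely code
at every position and restarts at the first mistake. Each mistake halves the remaining probability, so it reaches an
item of probability $1/k$ in $O(\log k)$ passes. Neither is optimal. Our decoder, \method{}, merges many blocks at a
time, and it pays for a failed merge with a drop in probability. The central step is to start every merge from the least
likely of its blocks. The drops of all levels then add up to at most $\log k$ bits in total, instead of $\log k$ bits
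per level. One choice of parameters gives $O(\log L/\log\log L)$ passes for every $k$, and another gives
$O(\sqrt{\log k})$ passes for every $L$. A model built from layers of Reed--Solomon codes shows that the first bound
cannot be improved.

Section~\ref{sec:setting} states the results. Section~\ref{sec:heads} treats multi-token heads, where the trade between
progress and probability is easiest to see. Section~\ref{sec:anchor} builds \method{} on this trade, and
Section~\ref{sec:lower} gives the lower bounds. Appendices~\ref{app:proofs} and~\ref{app:further} contain all proofs,
and Appendix~\ref{app:faq} discusses the limits of the results.

\section{The decoding problem and its certificate}
\label{sec:setting}

We first define the three interfaces and the cost of a decoder. We then connect our task to the certificate of SIDECAR
and state the two theorems.

\paragraph{Three interfaces.}
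Fix a request. The \emph{model} is a distribution $p$ on the items $\Sigma^L$, where the codebook $\Sigma$ has $B$
codes. Constrained decoding is the case in which $p$ vanishes outside a catalog. A \emph{pattern} $\sigma$ assigns codes
to a set $\dom\sigma\subseteq[L]$ of positions, and $p(\sigma)$ is the probability that a random item agrees with it. A
\emph{prefix} is a pattern on an initial segment of $[L]$. We write $\sigma\wedge\alpha$ for the union of patterns with
disjoint domains, and $x_I$ for the restriction of $x$ to $I$. A \emph{query} $\sigma$ returns the conditional
distribution, given $\sigma$, of the code at position $j$, where
\begin{itemize}
\item for the \emph{next-token} interface, $\sigma$ is a prefix and $j$ is the next position;
\item for the \emph{multi-token} interface, $\sigma$ is a prefix and $j$ ranges over all later positions;
\item for the \emph{any-order} interface, $\sigma$ is any pattern and $j$ ranges over all positions outside it.
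\end{itemize}
A \emph{pass} is a batch of queries, which may depend on the answers of earlier passes. To \emph{score} a pattern, we
reveal its codes one at a time and multiply the conditionals. This takes at most $L$ queries in a single pass, and it
also gives the probabilities of the intermediate patterns.

\paragraph{Heavy prefixes give the certificate.}
Fix an integer $k\ge2$, the \emph{flatness} that the decoder can handle, and call $\sigma$ \emph{heavy} if
$p(\sigma)\ge1/k$. A \emph{$k$-decoder} is a deterministic procedure that, for every $p$, outputs all heavy prefixes,
complete items included, with their probabilities. Beam search of width $k$ is one, with $L$ passes of $k$ queries.

If the $K$-th best item is heavy, a $k$-decoder finds the exact top-$K$. It also yields a draft of at most $k$ items,
obtained by extending each maximal heavy prefix to an item. On this draft, the first pass of SIDECAR scores every heavy
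item, and every prefix that it leaves unexpanded has probability below $1/k$. Hence, the certificate of
\citet[Theorem~1]{chaudhari2026} holds at once. If fewer than $K$ items are heavy, the decoder sees this, and the heavy
items are the exact top ranks. Thus, $k$ can be set from the budget, with no knowledge of the request.

\begin{theorem}[passes against depth]
\label{thm:depth}
Fix $\eps\in(0,1]$ and an integer $C\ge1$. Let $f(L)$ be $L$ for the next-token interface, $\sqrt L$ for the
multi-token interface, and $\log L/\log\log L$ for the any-order interface.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all $L$, $B$ and $k$, there is a $k$-decoder with $O_\eps(f(L))$ passes of $O(k^{1+\eps}L^6)$ queries.
\item For every large $L$, there are $B$, $k$ and a random model, always uniform on at most $k$ items, with the
following property. A randomized procedure with at most $(kBL)^C$ queries per pass needs $\Omega_C(f(L))$ passes to
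output an item of the support with probability above $1/L$.
\end{enumerate}
\end{theorem}

Part (ii) rules out every finite approximation factor, with or without a certificate. Part (i) matches it with a budget
that is nearly linear in $k$ and independent of $B$. The second theorem gives bounds that do not grow with the depth,
and it separates the three interfaces already for binary codes.

\begin{theorem}[passes against flatness]
\label{thm:flat}
Fix $\eps$ and $C$ as above.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all $L$, $B$ and $k$, there is an any-order $k$-decoder with $O_\eps(\sqrt{\log k})$ passes of
$O(k^{1+\eps}L^6)$ queries, and a multi-token $k$-decoder with at most $2+2\log k$ passes of at most $kL$ queries.
\item Let $B=2$ and $k=L$, with $L$ large and at most $L^C$ queries per pass. The task of
Theorem~\ref{thm:depth}\textup{(ii)} needs $\Omega_C(L/\log L)$ next-token passes, $\floor{\log L}$ multi-token passes,
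and $\Omega(\log\log L/\log\log\log L)$ any-order passes.
\end{enumerate}
\end{theorem}

\section{Drafting with multi-token heads}
\label{sec:heads}

All our decoders rest on one observation. If a value is not among the $s$ most likely values of some position or block,
then conditioning on it divides the probability by at least $s+1$. A heavy item can survive only a few such divisions.

\paragraph{The decoder.}
Fix integers $s,m\ge1$. The decoder keeps a set of \emph{active} prefixes, initially only the empty one, and it works in
phases of two passes. The first pass queries every active prefix $v$ and lists the $s$ most likely codes at each later
position. The second pass queries all extensions of $v$ by at most $m-1$ listed codes, up to length $L-1$. The new
active prefixes are the heavy, unqueried prefixes of length below $L$ whose parents have been queried. The decoder stops
when there are none.

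\begin{proposition}[multi-token heads]
\label{prop:heads}
This procedure is a $k$-decoder. It makes at most $kms^m$ queries per pass, and its number of phases is at most
\[
1+\Bigl\lfloor\frac{L-1}{m}\Bigr\rfloor+\frac{\log k}{\log(s+1)} .
\]
\end{proposition}

In each phase, a heavy item either advances by $m$ positions or uses an unlisted code. With $s=1$ and $m=L$, only the
second case can prolong the run. With $s^m\approx k^\eps$, the second case occurs at most about $m/\eps$ times, and
$m\approx\sqrt L$ balances the two.

\section{Drafting in any order}
\label{sec:anchor}

An any-order model lets us work on all parts of the identifier at once. We first show how to search a known list of
patterns. We then treat the listed values of a block as if they were single codes, and we merge blocks along a tree.

\paragraph{Searching a known list.}
Testing each of $k$ patterns against each of $k$ others would cost $k^2$ queries. The trie of the list avoids this.

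\begin{lemma}[known list]
\label{lem:list}
Let $\sigma$ be a heavy pattern of known probability, and let $\Lambda$ be a list of at most $n$ patterns, $n\ge2$, on
one domain disjoint from $\dom\sigma$. All $a\in\Lambda$ for which $\sigma\wedge a$ is heavy can be found, with these
probabilities, in $\ceil{\log n/(\eps\log k)}$ passes of at most $k^{1+\eps}L\,p(\sigma)$ queries.
\end{lemma}

\paragraph{Blocks, anchors and cells.}
Fix integers $b\ge2$ and $s,t\ge1$, and let $h=\ceil{\log_bL}$. For $0\le g\le h$, the \emph{blocks} of level $g$ are
the nonempty sets $\{ib^g+1,\dots,(i+1)b^g\}\cap[L]$, where blocks of different levels count as distinct. A block $J$
of level $g\ge1$ is the union of at most $b$ blocks of level $g-1$, its \emph{parts}. For every block $I$, the decoder
keeps a list $\Lambda(I)$ of the heavy patterns on $I$ found so far. This list never has more than $k$ entries.

For every block $J$ and every part $I^*$ of $J$, called the \emph{anchor}, we fix an order $I_1,I_2,\dots$ of the parts
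with $I_1=I^*$. A \emph{cell} of $(J,I^*)$ is a heavy pattern on $I_1\cup\dots\cup I_i$ for some $i\ge1$. The later
parts are the \emph{remaining} parts of the cell. The decoder records cells together with their probabilities, and it
never discards one. To \emph{update}, it applies two rules from the lowest level upward: every entry of $\Lambda(I^*)$
is recorded as a cell of $(J,I^*)$, and every recorded cell that covers its block $J$ is added to $\Lambda(J)$.

\paragraph{Drafts with corrections.}
Consider a recorded cell $\sigma$ and a remaining part $I$. Among the $a\in\Lambda(I)$ for which $\sigma\wedge a$ is
heavy, we call the $s$ with the largest $p(\sigma\wedge a)$ \emph{common}, or all of them if there are fewer. A
\emph{correction} is a pattern $\alpha$ that gives common values to at most $t$ remaining parts. It defines a draft
$D(\alpha)$, which fills the remaining parts in order. A part covered by $\alpha$ takes its value from $\alpha$. Any
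other part $I$ takes the common value $a$ that maximizes
\begin{equation}
p(\sigma\wedge\alpha_{<I}\wedge a),
\label{eq:rule}
\end{equation}
where $\alpha_{<I}$ is the restriction of $\alpha$ to the parts before $I$. The draft ends early if a part has no common
value. Since \eqref{eq:rule} involves at most $t+1$ remaining parts, one pass supplies the numbers for all drafts.
Algorithm~\ref{alg:anchor} collects these steps. To obtain all heavy prefixes, we run it on the first $\ell$ positions
for every $\ell\le L$, in the same passes.

\begin{algorithm}[t]
\caption{\method{}, with $\theta$ given by \eqref{eq:theta}}
\label{alg:anchor}
\begin{algorithmic}[1]
\STATE query the empty pattern, list the heavy codes of every position, and update
\FOR{$2h+2\floor{\log_{1/\theta}k}$ phases}
\FORALL{cells $\sigma$ recorded before this phase, in parallel}
\STATE \emph{filter:} for each remaining part $I$, find the heavy $\sigma\wedge a$ with $a\in\Lambda(I)$ by
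Lemma~\ref{lem:list}; record them as cells if $I$ is the first remaining part
\STATE \emph{probe:} score every extension of $\sigma$ by common values on at most $t+1$ remaining parts
\STATE \emph{draft:} for each correction $\alpha$, score $\sigma\wedge D(\alpha)$ part by part, and record its heavy
initial segments of whole parts as cells
\ENDFOR
\STATE update
\ENDFOR
\STATE \textbf{return} the list of the block of level $h$
\end{algorithmic}
\end{algorithm}

\paragraph{Every failed merge costs probability.}
A merge can fail for a heavy pattern in two ways. One of its values may be uncommon, which divides the probability by
$s+1$. Alternatively, the pattern may use up all $t$ parts of a correction, each of which halves the probability.
Accordingly, let
\begin{equation}
\theta=\begin{cases}1/(s+1)&\text{if }t\ge b,\\ \max\{1/(s+1),\,2^{-t}\}&\text{if }t<b.\end{cases}
\label{eq:theta}
\end{equation}

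\begin{lemma}[progress]
\label{lem:progress}
Let $x$ be a heavy pattern on a block $J$. Suppose that, at the start of a phase, $x_I\in\Lambda(I)$ for every part $I$
of $J$, and that a recorded cell $\sigma$ of $(J,I^*)$ agrees with $x$. Two phases later, either $x\in\Lambda(J)$, or
some recorded cell $\sigma'$ of $(J,I^*)$ agrees with $x$ and has $p(\sigma')\le\theta\,p(\sigma)$.
\end{lemma}

\paragraph{The role of the anchor.}
By itself, Lemma~\ref{lem:progress} allows $\log_{1/\theta}k$ failures at each of the $h$ levels, and their product would
be no better than merging halves. However, a part can be late only if its probability is small. The merge anchored at the
least likely part starts from that small probability, so it has correspondingly fewer failures left. The decoder does
not know which part this is, and it therefore tries every anchor. The product then becomes a sum.

\begin{proposition}[cost of \method{}]
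\label{prop:anchor}
Let $P=\min\{(s+1)^b,(bs+1)^{t+1}\}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item A heavy pattern $x$ on a block $J$ of level $g$ is in $\Lambda(J)$ after
$2g+2\floor{\log_{1/\theta}(1/p(x))}$ phases.
\item \method{} is a $k$-decoder. It makes at most $3L^5k^{1+\eps}+3L^4kP$ queries per pass, and its number of passes is
at most $1+2(\ceil{1/\eps}+2)(h+\log_{1/\theta}k)$.
\end{enumerate}
\end{proposition}

For Theorem~\ref{thm:depth}, we take $t=b\approx\sqrt{\log L}$ and $s\approx k^{\eps/b}$, so that every combination of
common values is tried. For Theorem~\ref{thm:flat}, we take $t\approx\log s\approx\sqrt{\log k}$ and
$b\approx L^{1/t}$. The tree then has height about $\sqrt{\log k}$, and each failure consumes about $\sqrt{\log k}$ of
the $\log k$ available bits.

\begin{remark}[\textbf{Drafting for a next-token model}]
The model that is served need not be the one that drafts. Suppose that an any-order model $q$ satisfies
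$q(v)\ge p(v)/\eta$ at every heavy prefix $v$ of a next-token model $p$. Running \method{} on $q$ with flatness
$\ceil{\eta k}$ gives a draft of at most $\ceil{\eta k}$ items that covers these prefixes. If the $K$-th best item of
$p$ is heavy, SIDECAR then certifies its list with a single pass of $p$. If the assumption on $q$ fails, the fallback of
SIDECAR still returns the exact list.
\end{remark}

\section{Limits under a budget}
\label{sec:lower}

Each hard model below is built from $r$ random secrets, which a decoder can uncover only one pass at a time. To make the
bounds stronger, we let the \emph{answer} to a query $\sigma$ include $p(\sigma)$ itself. The following lemma is the
standard form of such arguments \citep{karp1988,anari2024}.

\begin{lemma}[one secret per pass]
\label{lem:secrets}
Let the model be determined by random secrets $c_1,\dots,c_r$, and suppose that the following hold.
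\begin{enumerate}[label=\textup{(\alph*)}]
\item For each $j<r$ and each query $\sigma$, there is a function of $c_1,\dots,c_j$ that, conditionally on any values
of $c_1,\dots,c_{j-1}$, equals the answer to $\sigma$ with probability at least $1-\beta$.
\item For each item $x$, conditionally on any values of $c_1,\dots,c_{r-1}$, we have $\Pr[p(x)>0]\le\beta$.
\end{enumerate}
Then a randomized procedure with at most $r-1$ passes of $M\ge1$ queries outputs an item of the support with probability
at most $rM\beta$.
\end{lemma}

We call such a random model \emph{$(r,\beta)$-hard}.

\paragraph{Prefix interfaces.}
Here the secrets are consecutive segments of $m$ codes. Against multi-token heads, we add one random shift to all codes
of a segment, so that the segment looks uniform until the prefix enters it.

\begin{proposition}[hard segments]
\label{prop:segments}
Let $rm\le L$. There is an $(r,B^{-m})$-hard next-token model concentrated on one item, and an $(r,B^{1-m})$-hard
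multi-token model that is uniform on $B^r$ items.
\end{proposition}

\paragraph{The any-order interface.}
An any-order decoder could attack all segments in parallel, so the secrets must share their positions. We split every
code into $r$ digits, each $R$ times shorter than the previous one. The $j$-th digits of an item form a word of a
secretly shifted Reed--Solomon code of dimension $R^{j-1}$. To learn anything about digit $j+1$, a query has to fix at
least $R^j$ positions. However, a query fixes whole codes. It must therefore guess digit $j$ at all these positions,
although $R^{j-1}$ of them already determine the rest.

\begin{proposition}[hard layers]
\label{prop:layers}
Let $R\ge2$ and $r\ge1$ be integers with $R^r\le L$, and let $\Delta=R^{r-1}\ceil{\log L}$. There is an
$(r,2^{-(R-1)\Delta})$-hard any-order model with $B\le2^{2\Delta}$ that is uniform on $2^{r\Delta}$ items.
\end{proposition}

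A polynomial budget can guess $O(r\Delta)$ bits, so $R=\Theta(r)$ defeats it. The condition $R^r\le L$ then permits
$r=(1-o(1))\log L/\log\log L$ layers.

\section{Related work}

We are not aware of earlier tight bounds on the passes needed for an exact top-$K$ list from any-order conditionals. The
closest work falls into four groups.

\paragraph{Certified decoding.}
The problem, the certificate, and the accounting by passes and queries per pass come from \citet{chaudhari2026}. That
work takes the draft as an input and plans the fallback. We construct a draft that makes the fallback unnecessary, and we
bound the cost of any such construction from below.

\paragraph{Parallel sampling from conditionals.}
\citet{anari2024} study rounds of queries to the any-order interface. They sample in $\widetilde O(L^{2/3})$ rounds,
which \citet{anari2025} improve to $\widetilde O(\sqrt L)$. They also show that $\widetilde\Omega(L^{1/3})$ rounds of
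$\operatorname{poly}(L)$ queries are needed to find an item of the support. This does not conflict with our results,
because our budget grows with the inverse probability of the items sought. The next-token lower bound is their
observation. Our other lower bounds follow their plan, which goes back to \citet{karp1988}, of an affine subspace that is
revealed one piece per round. The new difficulty is that our decoder may ask far more queries than the support has
items. Further lower bounds for sampling appear in \citet{wen2026} and \citet{chen2026}. \citet{fu2025} prove that
confidence-threshold decoders need a number of rounds linear in the log-inverse probability of their output.
Theorem~\ref{thm:flat} attains its square root, with a far larger batch per pass.

\paragraph{Speculative decoding.}
Drafting from the most likely codes of several heads is due to \citet{stern2018}, and \citet{cai2024} and
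\citet{ringel2026} verify trees of such drafts. The decoder of Section~\ref{sec:heads} is of this kind. Its restarts
follow the partition of \citet{lawler1972} for the $K$ best solutions. Its analysis, like that of our corrections, uses
the halving argument of online learning \citep{littlestone1988}.

\paragraph{Listing heavy patterns.}
Growing heavy prefixes level by level is the method of \citet{goldreich1989} and \citet{kushilevitz1993}, and growing
frequent patterns from frequent subpatterns is that of \citet{agrawal1994}. Merging lists for the two halves of an
identifier is familiar from group testing \citep{ngo2011}, and we regard the resulting $O(\log L)$ bound as folklore.
Lemma~\ref{lem:list} cuts a trie by subtree sizes, as external-memory layouts do \citep{demaine2004}. What we add to
these tools is the anchored accounting across levels, and the drafts that try many halving steps in one phase.

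\section*{Impact Statement}
This work is theoretical. It concerns the number of sequential model calls needed to compute a ranking, and it leaves the
ranking itself unchanged. The savings in latency come with more computation per call.

\appendix

\section{Assumptions and proofs}
\label{app:proofs}

We prove the lemmas and propositions in their order of appearance, and we then derive the two theorems.

\paragraph{Assumptions.}
\begin{enumerate}[label=\textbf{A\arabic*}]
\item Every item has exactly $L\ge4$ codes, and logarithms are binary unless a base is shown.
\item The answers are the exact conditionals of one distribution $p$. A query of probability zero returns uniform
distributions. Appendix~\ref{app:further} allows small errors.
\item The decoders break ties by a fixed rule.
\end{enumerate}
We repeatedly use the following \emph{packing bound}. Pairwise incompatible patterns that extend $\sigma$ have total
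probability at most $p(\sigma)$. Hence, at most $k\,p(\sigma)$ of them are heavy, and one that is no more likely than $s$
others has probability at most $p(\sigma)/(s+1)$.

\begin{proof}[Proof of Proposition~\ref{prop:heads}]
The queried prefixes are closed under taking ancestors, so their probabilities and those of their children are known.
When no prefix is active, induction on the length shows that every heavy prefix of length below $L$ has been queried.
Thus, the procedure is a $k$-decoder. The active prefixes are heavy and pairwise incompatible, so there are at most $k$
of them, and each causes at most $ms^m$ queries.

Let $u$ become active below a prefix $v$ that was active in the previous phase. Since $u$ was not queried, either
$|u|=|v|+m$, or the last code of $u$ was not listed for $v$. In the second case, $p(u)\le p(v)/(s+1)$ by the packing
bound. A prefix that is active in phase $i$ arises from the empty prefix by $i-1$ such steps. Its length is at most $L-1$
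and its probability is at least $1/k$, so $i-1\le\floor{(L-1)/m}+\log k/\log(s+1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Arrange $\Lambda$ in a trie, and let $n(v)$ count the entries below a node $v$. We keep a set of pairwise incompatible
\emph{active} nodes $v$, initially the root, for which $\sigma\wedge v$ is heavy and has a known probability. For each
active $v$, a pass queries $\sigma\wedge u$ for all internal nodes $u$ at or below $v$ with $n(u)\ge n(v)/k^\eps$.
These nodes form a subtree rooted at $v$, so the answers give $p(\sigma\wedge u)$ for them and for their children. Among
the unqueried children $u$ with $\sigma\wedge u$ heavy, we output the leaves and make the others the new active nodes.
Every ancestor of a leaf that we seek is also heavy, so no such leaf is lost.

Below each active node, at most $k^\eps$ nodes per depth are queried, and at most $k\,p(\sigma)$ nodes are active. This
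gives the bound on the queries. After $i\ge1$ passes, an active node has $1\le n(v)<n/k^{i\eps}$, so none remains once
$k^{i\eps}\ge n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Every restriction of $x$ is heavy. If $\sigma$ covers $J$, then $x\in\Lambda(J)$ already. Otherwise, we walk through
the remaining parts in order and build a correction $\alpha$, starting from the empty pattern. Common values refer to
$\sigma$ in the first of the two phases. At part $I$, we do the following.
\begin{itemize}
\item If $x_I$ is not common, we stop before $I$.
\item If $x_I$ is common but rule \eqref{eq:rule} selects another value for the current $\alpha$, we add $x_I$ to
$\alpha$. If $\alpha$ now covers $t$ parts, we stop after $I$.
\end{itemize}
Rule \eqref{eq:rule} at a part depends only on the entries of $\alpha$ before that part. Hence, for the final $\alpha$,
the draft $D(\alpha)$ agrees with $x$ up to the point where the walk ends. The restriction $\tau$ of $x$ to $\dom\sigma$
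and the parts up to that point is therefore a recorded cell after the first phase. There are three cases.
\begin{enumerate}[label=(\alph*)]
\item \emph{The walk never stops.} Then $\tau=x$, and the update puts $x$ into $\Lambda(J)$.
\item \emph{The walk stops after $t$ additions.} At most $b-1$ parts remain, so this requires $t<b$. Consider an
addition at part $I$. The rule preferred another common value to $x_I$, so the packing bound gives
\[
p(\sigma\wedge\alpha_{<I}\wedge x_I)\le\tfrac12\,p(\sigma\wedge\alpha_{<I}).
\]
Since $\tau$ extends $\sigma\wedge\alpha$, we obtain $p(\tau)\le2^{-t}p(\sigma)\le\theta\,p(\sigma)$. We take
$\sigma'=\tau$.
\item \emph{The walk stops before a part $I$.} We have $x_I\in\Lambda(I)$, and $\sigma\wedge x_I$ is heavy. As $x_I$ is
not common, $s$ other values are at least as likely, and so $p(\sigma\wedge x_I)\le p(\sigma)/(s+1)$. Moreover, $I$ is
the first remaining part of $\tau$. Thus, the filter step of the second phase records $\sigma'=\tau\wedge x_I$, and
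$p(\sigma')\le p(\sigma\wedge x_I)\le\theta\,p(\sigma)$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:anchor}]
(i) Write $\lambda(\sigma)=\log_{1/\theta}(1/p(\sigma))$. We use induction on $g$. The initial pass settles $g=0$. For
$g\ge1$, let $I^*$ be a part of $J$ that minimizes $p(x_{I^*})$, and hence maximizes $\lambda(x_{I^*})$. By induction,
after
\[
T=2(g-1)+2\floor{\lambda(x_{I^*})}
\]
phases we have $x_I\in\Lambda(I)$ for every part $I$, and $x_{I^*}$ is a recorded cell of $(J,I^*)$. We now apply
Lemma~\ref{lem:progress} repeatedly, starting from this cell. If its second alternative occurs $u$ times, we obtain a
restriction $\sigma'$ of $x$ with
\[
p(x)\le p(\sigma')\le\theta^u\,p(x_{I^*}).
\]
Thus, $\lambda(x_{I^*})+u\le\lambda(x)$, and therefore $\floor{\lambda(x_{I^*})}+u\le\floor{\lambda(x)}$. The first
alternative must then occur by phase
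\[
T+2\bigl(\floor{\lambda(x)}-\floor{\lambda(x_{I^*})}+1\bigr)=2g+2\floor{\lambda(x)}.
\]

(ii) A heavy pattern has $\lambda(x)\le\log_{1/\theta}k$. By (i), the run on the first $\ell$ positions finds every heavy
prefix of length $\ell$, and it records only heavy patterns. In each phase, the filter takes $\ceil{1/\eps}$ passes, by
Lemma~\ref{lem:list} with $n=k$. The probe and the draft take one pass each. This gives the bound on the passes.

To count queries, consider one of the $L$ runs. There are at most $\sum_{g<h}\ceil{L/b^g}\le2L+h\le3L$ pairs
$(J,I^*)$, and the cells of each pair have at most $L$ different domains. Thus, the cells fall into at most $3L^2$
classes, each with total probability at most one and with at most $k$ members. For one class and one remaining part, a
filter pass makes at most $k^{1+\eps}L$ queries in total. Hence, a filter pass of the run makes at most
$3L^4k^{1+\eps}$ queries. A cell has at most $P$ extensions by common values on at most $t+1$ parts: each part has at
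most $s+1$ options, and an extension is also described by $t+1$ slots with at most $bs+1$ options each. Scoring an
extension or a draft costs at most $L$ queries. Hence, a probe or draft pass makes at most $3L^3kP$ queries. We multiply
by the $L$ runs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:secrets}]
Fix the random choices of the procedure. Consider an \emph{ideal run}, in which each query of pass $j$ is answered by
the function in (a). By induction, the queries of pass $j$ in this run depend only on $c_1,\dots,c_{j-1}$, and its output
depends only on $c_1,\dots,c_{r-1}$. By (a), some ideal answer differs from the true answer with probability at most
$(r-1)M\beta$. If none does, the real run coincides with the ideal run. By (b), the ideal output lies in the support with
probability at most $\beta$. The sum is at most $rM\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:segments}]
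Let $\Sigma=\mathbb Z_B$, and let $c_1,\dots,c_r\in\Sigma^m$ be independent and uniform. An item consists of $r$
segments of length $m$, followed by zeros. In the next-token model, segment $j$ equals $c_j$. In the multi-token model,
it equals $c_j+(y_j,\dots,y_j)$, where $y_1,\dots,y_r$ are independent and uniform in $\mathbb Z_B$. The $y_j$ are the
randomness of $p$, whereas the $c_j$ are the secrets that determine $p$.

Fix $j$ and a prefix $v$. If $|v|<jm$, the answer to $v$ is a function of $c_1,\dots,c_j$. For the multi-token model,
this holds because each code of a later segment is uniform and independent of the first $j$ segments. If $|v|\ge jm$,
then $p(v)>0$ requires $c_j$ to take one specific value in the first model, or one of $B$ values in the second. Except
with probability $B^{-m}$ or $B^{1-m}$, respectively, the answer is thus that of a query of probability zero. This proves
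(a), and the second case with $j=r$ proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:layers}]
\emph{Step 1: the model.} Let $t_j=R^{j-1}$. For $j\le r$, let $F_j$ be the field with $2^{\Delta/t_j}\ge L$ elements,
and set $\Sigma=F_1\times\dots\times F_r$. Then $\log B=\sum_j\Delta/t_j\le2\Delta$. Let $Z_j\subseteq F_j^L$ consist
of the evaluations, at $L$ fixed distinct points, of the polynomials of degree below $t_j$. It has
$|F_j|^{t_j}=2^\Delta$ words. By interpolation, any $t_j$ entries of a uniform word are independent and uniform.

The secrets $c_j\in F_j^L$ are independent and uniform. Given them, $p$ draws independent uniform words $y_j\in Z_j$, and
the $j$-th digits of the item are $c_j+y_j$. Hence, $p$ is uniform on $2^{r\Delta}$ items.

\emph{Step 2: small patterns.} Fix $j\le r$ and a pattern $\sigma$ on $n$ positions, and suppose that $n<t_{j+1}$. Each
number in the answer is determined by the joint law of at most $n+1\le t_{j+1}$ positions. On these positions, the digits
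$j+1,\dots,r$ are uniform and independent of the earlier digits, whatever their secrets are. Hence, the answer is a
function of $c_1,\dots,c_j$.

\emph{Step 3: large patterns.} Suppose that $n\ge t_{j+1}$. If $p(\sigma)>0$, the $j$-th digits of $\sigma$ agree with
$c_j+y$ for some $y\in Z_j$. Conditionally on $c_1,\dots,c_{j-1}$, this has probability at most
\[
|Z_j|\cdot|F_j|^{-n}\le2^\Delta\cdot2^{-\Delta t_{j+1}/t_j}=2^{-(R-1)\Delta}.
\]
Otherwise, the answer is that of a query of probability zero. Steps 2 and 3 prove (a). An item has
$n=L\ge R^r=t_{r+1}$, so Step 3 with $j=r$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
(i) For the next-token interface, we query the heavy prefixes level by level. For the multi-token interface, we apply
Proposition~\ref{prop:heads} with $m=\ceil{\sqrt L}$ and $s=\floor{k^{\eps/m}}$. Then $s^m\le k^\eps$ and
$\log k/\log(s+1)\le m/\eps$.

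For the any-order interface, we apply Proposition~\ref{prop:anchor} with $t=b=1+\ceil{\sqrt{\log L}}$ and
$s=\floor{k^{\eps/b}}$. Then $P\le(2s)^b\le4Lk^\eps$. Moreover, $\theta=1/(s+1)\le k^{-\eps/b}$, so
\[
h+\log_{1/\theta}k\le\ceil{\log L/\log b}+b/\eps=O_\eps(\log L/\log\log L).
\]

(ii) Let $M=(kBL)^C$. By Lemma~\ref{lem:secrets}, it suffices to obtain $rM\beta\le1/L$ with $r=\Omega_C(f(L))$. Since
$r\le L$ in each case, we check that $M\beta\le L^{-2}$.
\begin{enumerate}[label=(\alph*)]
\item \emph{Next-token.} In Proposition~\ref{prop:segments}, take $B=L$, $k=2$, $m=3C+2$ and $r=\floor{L/m}$. Then
$M\le L^{3C}$ and $\beta=L^{-3C-2}$.
\item \emph{Multi-token.} Take $B=L$, $k=L^r$ and $m=C(r+2)+3$, where $r$ is the largest integer with $rm\le L$. Then
$r=\Omega_C(\sqrt L)$, $M=L^{C(r+2)}$ and $\beta=L^{-C(r+2)-2}$.
\item \emph{Any-order.} In Proposition~\ref{prop:layers}, take $k=2^{r\Delta}$ and $R=C(r+3)+3$, where $r$ is the
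largest integer with $R^r\le L$. Then $r=(1-o(1))\log L/\log\log L$. Since $L\le2^\Delta$, we have
$M\le2^{C(r+3)\Delta}$, and so $M\beta\le2^{-2\Delta}\le L^{-2}$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
(i) The multi-token bound is Proposition~\ref{prop:heads} with $s=1$ and $m=L$. For the any-order bound, we apply
Proposition~\ref{prop:anchor} with
\[
t=\max\bigl\{1,\floor{\tfrac12\sqrt{\eps\log k}}\bigr\},\qquad s=2^t-1,\qquad b=\ceil{L^{1/t}}.
\]
Then $\theta=2^{-t}$ and $h\le t$, so $h+\log_{1/\theta}k\le t+(\log k)/t=O_\eps(\sqrt{\log k})$. Moreover,
\[
P\le(b\,2^t)^{t+1}\le(2^{t+1}L^{1/t})^{t+1}\le L^2\,2^{4t^2}\le16L^2k^\eps .
\]

(ii) In Proposition~\ref{prop:segments}, take $B=2$ and $m=1+\ceil{(C+2)\log L}$, so that $L^C\beta\le L^{-2}$ in both
models. We use $r=\floor{L/m}$ for the next-token model. For the multi-token model, we use $r=\floor{\log L}$, so that
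the support has at most $L$ items and $rm\le L$ for large $L$. The any-order bound is Proposition~\ref{prop:binary}
below. In each case, Lemma~\ref{lem:secrets} completes the proof.
\end{proof}

\section{Further guarantees}
\label{app:further}

\paragraph{Binary codes.}
A binary code cannot be split into digits. We therefore hide the layers in random sets of positions, as
\citet{anari2024} do. To keep the support small, the sizes of these sets have to fall doubly exponentially.

\begin{proposition}[hard binary layers]
\label{prop:binary}
Fix an integer $C\ge1$. For large $L$, there is an $(r,L^{-C-2})$-hard any-order model with $B=2$ and
$r=\Omega(\log\log L/\log\log\log L)$ that is uniform on at most $L$ items.
\end{proposition}

\begin{proof}
\emph{Step 1: parameters.} Let $R=(2C+8)r$, where $r\ge2$ is the largest integer with $R^r\le\sqrt{\log L}$. This $r$
has the stated order. Set
\[
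\ell_r=\floor{(\log L)/R^{r-1}},\qquad \ell_j=R^{r-j}\ell_r,\qquad\Delta=\ell_1/r .
\]
Then $\frac12\log L\le\ell_1\le\log L$. Since $\ell_r\ge\sqrt{\log L}$, we have $R\Delta\le2^{\ell_r}$ for large $L$.
Let $t_1=0$, and let $t_j=\Delta/\ell_j=R^{j-1}/r$ for $2\le j\le r$. These are increasing integers, each at most
$\Delta$. Finally, $\gamma=2^{-(R-2)\Delta}$ satisfies $\gamma\le L^{-C-3}$, so $2\gamma\le L^{-C-2}$.

\emph{Step 2: the model.} Let $U_1$ be the first $2^{\ell_1}$ positions, and set all other positions to zero. For $j<r$,
let $U_{j+1}$ be a uniform subset of $U_j$ of size $2^{\ell_{j+1}}$, and let $U_{r+1}=\emptyset$. Write
$V_j=U_j\setminus U_{j+1}$. The secret $c_j$ consists of $U_{j+1}$ and a uniform mask in $\{0,1\}^{V_j}$.

Given the secrets, $p$ fills the sets $V_j$ independently. It labels $U_j$, in increasing order, by the elements of the
field of size $2^{\ell_j}$, and it evaluates a uniform polynomial of degree below $t_j$ on $V_j$. For $j=1$, this is the
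zero polynomial. It then maps each value to a bit by a fixed nonzero $\mathbb F_2$-linear map and adds the mask. The
result on $V_j$ is uniform on an affine space of at most $2^\Delta$ words, and any $t_j$ of its bits are independent and
uniform. Hence, $p$ is uniform on at most $2^{r\Delta}\le L$ items.

\emph{Step 3: hardness.} Fix $j<r$, a query $\sigma$, and $c_1,\dots,c_{j-1}$, which determine $U_j$. Let
$S=U_j\cap\dom\sigma$, and let $S_0$ consist of the first $\min\{|S|,R\Delta\}$ positions of $S$. Let $E$ be the event
$|S_0\cap U_{j+1}|\ge t_{j+1}$. Since $|S_0|\le2^{\ell_{j+1}}$, a union bound gives
\[
\Pr[E]\le\bigl(|S_0|\,2^{\ell_{j+1}-\ell_j}\bigr)^{t_{j+1}}\le2^{-(R-2)\ell_{j+1}t_{j+1}}=\gamma .
\]
Suppose that $E$ fails.
\begin{itemize}
\item If $|S|\le R\Delta$, each number in the answer involves at most $t_{j+1}$ positions of $U_{j+1}$. The answer is
then the same as if $U_{j+1}$ held independent uniform bits, which is a function of $c_1,\dots,c_j$.
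\item If $|S|>R\Delta$, then $\sigma$ fixes at least $(R-1)\Delta$ positions of $V_j$. Over the mask, $p(\sigma)>0$ has
probability at most $2^\Delta2^{-(R-1)\Delta}=\gamma$. Otherwise, the answer is that of a query of probability zero.
\end{itemize}
This proves (a) with error $2\gamma$. An item fixes all $2^{\ell_r}\ge R\Delta$ positions of $V_r$, so it lies in the
support with probability at most $\gamma$ over the last mask. This proves (b).
\end{proof}

\paragraph{Inexact conditionals.}
The answers of a trained network need not be the conditionals of any single distribution. \method{} tolerates small
errors, because it compares only probabilities of order at least $1/k$.

\begin{proposition}[inexact answers]
Suppose that all answers are probability vectors and that, whenever $p(\sigma)>0$, each entry of the answer to $\sigma$
is within $1/(10kL)$ of the true conditional. Let \method{} treat a pattern as heavy when its computed probability is at
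least $0.9/k$, and replace $\theta$ by $\sqrt\theta$. Then it outputs every heavy prefix and only prefixes of probability
at least $0.8/k$. The any-order upper bounds of Theorems~\ref{thm:depth} and~\ref{thm:flat} change by constant factors.
\end{proposition}

\begin{proof}
A computed probability is a product of at most $L$ entries in $[0,1]$. If all true factors are positive, its error is at
most $0.1/k$ by telescoping. Otherwise, the true probability is zero, and the first zero factor is estimated by at most
$1/(10kL)$, which bounds the product. Hence, every heavy pattern is accepted, and every accepted pattern has probability
at least $0.8/k$. The counts of cells and active nodes grow by a factor of at most $1.25$. The lists have at most
$1.25k\le k^2$ entries, so a filter takes at most $\ceil{2/\eps}$ passes.

In the proof of Lemma~\ref{lem:progress}, a heavy pattern $\pi$ is ranked below $s'$ others, where $s'\in\{1,s\}$ and all
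$s'+1$ patterns are incompatible extensions of some $\rho$. Each of the others now has true probability at least
$p(\pi)-0.2/k\ge0.8\,p(\pi)$. Thus,
\[
p(\pi)\le\frac{p(\rho)}{1+0.8s'}\le\frac{p(\rho)}{\sqrt{1+s'}} .
\]
The lemma therefore holds with $\sqrt\theta$, and the proof of Proposition~\ref{prop:anchor} applies unchanged.
\end{proof}

\section{Frequently asked questions}
\label{app:faq}

\begin{enumerate}
\item \textbf{Do these results speed up a system with four codes per item?}
We make no such claim. The bounds are asymptotic, the factor $L^6$ is not optimized, and we ran no experiments. The
results describe how the unavoidable latency grows as identifiers become longer.

\item \textbf{Does a small catalog change the picture?}
Yes. Applying Lemma~\ref{lem:list} to the empty pattern and a known catalog of $n$ items finds all heavy items in
$\ceil{\log n/(\eps\log k)}$ next-token passes. The depth therefore matters asymptotically only when the set of possible
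outputs is much larger than any fixed power of $k$. Our lower bounds take this set to be $\Sigma^L$.

\item \textbf{Do the lower bounds depend on zero probabilities or on ties?}
Mixing a hard model $p$ with the uniform distribution gives a model of full support, whose best items are the support of
$p$. Its answers can be computed from those of $p$, since these include $p(\sigma)$. Hence, finding a best item remains
as hard. Ties play no role, because every item of the support counts as a success.

\item \textbf{What remains open?}
The any-order bound of Theorem~\ref{thm:depth} is tight in the worst case over $B$ and $k$, and its hard model has both
nearly exponential in $L$. The dependence on $k$ alone is not settled. For binary codes and $k=L$, the number of
any-order passes lies between $\Omega(\log\log L/\log\log\log L)$ and $O(\sqrt{\log L})$.
\end{enumerate}

\end{document}
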